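# A short proof of the dissipativity-based $\mathcal L_2$ gain-scheduled static output feedback conditions for rational LPV systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the gain-scheduled static output feedback theorems of Viana, Madeira and Alves Lima. They concern continuous-time linear parameter-varying systems with a well-posed differential-algebraic representation and a parameter confined to a polytope. When the design inequalities are feasible, they imply one chain of scalar inequalities whose last term vanishes under the feedback. This chain gives dissipativity of the undisturbed plant and exponential stabilization, and a single substitution in it gives the $\mathcal L_2$-gain bound. The proof needs no closed-loop matrices, Finsler's Lemma, Schur complement or congruence transformation. It also shows that a constant gain meets the same guarantees. A sign misprint in the original $\mathcal L_2$ statement is corrected.

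## I. Introduction

Static output feedback (SOF) design leads to non-convex constraints, so many methods settle for sufficient conditions in the form of linear matrix inequalities (LMIs); see the survey [1]. For linear parameter-varying (LPV) systems with a measured parameter, the gain may depend on that parameter, which gives gain-scheduled SOF (GS-SOF).

Dissipativity is one source of such conditions. In [2], SOF stabilizability was characterized through strict QSR-dissipativity, with the gain $-R^{-1}S^\top$. Related quadratic descriptions of stabilizing gains appear in [3]. The approach was applied to saturated rational systems in [4] and to discrete-time systems with input delays in [5]. In [6], Viana, Madeira and Alves Lima treated rational LPV systems. They proved a stabilization theorem and built on it the $\mathcal L_2$-gain theorem of their title, using an augmented plant inspired by [7].

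The proof in [6] is the only one we know. It applies Finsler's Lemma twice for stabilization. For the $\mathcal L_2$ gain, it forms nine closed-loop matrices and applies the lemma twice more. It then takes a Schur complement and a congruence transformation, and matches two matrix inequalities.

Here both theorems follow from two expansions of quadratic forms and one substitution. The expansions use the same test vectors as [6], so the saving for stabilization alone is modest. The main saving is in the $\mathcal L_2$-gain theorem, where the whole matrix argument is replaced by evaluation at the vector $(x,w,z/\gamma)$.

Two classical ideas lie behind the argument. The choice $z/\gamma$ comes from viewing a Schur complement as the extremum of a quadratic form [8, App. A.5.5]. Bounding $\dot V$ by a product of two feedback errors is the mechanism of the two-stage method of Peaucelle and Arzelier [9], recently used for delay systems in [10]. No result from these works is needed below.

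Section II fixes the setting. Sections III and IV prove the stabilization and $\mathcal L_2$-gain theorems. Section V gives two examples, and Section VI concludes.

**Notation.** We write $\mathrm{He}\{M\}=M+M^\top$, and $\star$ marks blocks determined by symmetry. The symbols $\succ0$ and $\prec0$ denote definiteness, and $\mathbf 1$ is an all-ones matrix. A tuple $(a,b,\dots)$ of vectors is their stacked column. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_2$ is the $\mathcal L_2$ norm on an arbitrary interval $[0,t]$.

## II. Preliminaries

### A. LPV systems

The plant is

$$\dot x=A(\rho)x+B(\rho)u,\qquad y=C(\rho)x, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and matrices rational in $\rho$.

**Assumption 1.** The parameter stays in a polytope $\Omega$ with vertices $\rho_1,\dots,\rho_N$. Thus $\rho=\sum_i\alpha_i\rho_i$, with weights $\alpha_i=\alpha_i(\rho)\ge0$ that sum to one. The weights are measurable functions of time.

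For matrices $M_1,\dots,M_N$, we set $M(\rho)=\sum_i\alpha_iM_i$.

### B. Differential-algebraic representation

As in [6], the plant is given by a well-posed differential-algebraic representation (DAR)

$$
\begin{aligned}
\dot x&=f:=A_1x+A_2\pi+A_3u,\\
y&=C_1x+C_2\pi,\\
0&=\Upsilon_1(\rho)x+\Upsilon_2(\rho)\pi+\Upsilon_3(\rho)u.
\end{aligned} \tag{2}
$$

This means that the $A_j$ and $C_j$ are constant, the $\Upsilon_j$ are affine, $\Upsilon_2$ is invertible on $\Omega$, and eliminating $\pi\in\mathbb R^{n_\pi}$ gives (1). Put

$$\xi=(x,\pi,u),\qquad C_{d_i}=[\Upsilon_1(\rho_i)\;\;\Upsilon_2(\rho_i)\;\;\Upsilon_3(\rho_i)].$$

The last equation of (2) then reads $C_d(\rho)\xi=0$.

Every closed loop below is a linear differential equation with bounded measurable coefficients. Its solutions exist for all $t\ge0$, and derivatives are understood almost everywhere.

### C. Dissipativity

Let $V(x)=x^\top Px$ with $P\succ0$, so that $\dot V=2x^\top Pf$. Define the supply rate

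$$s_\rho(y,u)=y^\top Q(\rho)y+2y^\top S(\rho)u+u^\top Ru.$$

**Definition 1** ([6]). System (1) is *robust strictly QSR-dissipative* if, for some $H_i\succ0$,

$$\dot V+x^\top H(\rho)x\le s_\rho(y,u)\qquad\text{for all }x,\ u\text{ and }\rho\in\Omega.$$

## III. GS-SOF Stabilization

Fix a scalar $\beta$ and put $F=\beta\mathbf 1_{m\times p}$. The design conditions of [6] involve the matrices

$$
Y_i=\begin{bmatrix}
\mathrm{He}\{PA_1\}-C_1^\top Q_iC_1+H_i&\star&\star\\
A_2^\top P-C_2^\top Q_iC_1&-C_2^\top Q_iC_2&\star\\
A_3^\top P-S_i^\top C_1&-S_i^\top C_2&-R
\end{bmatrix},
$$

$$
X_{d_i}=\begin{bmatrix}Q_i&S_i\\S_i^\top&R\end{bmatrix},\qquad
L_s=[F\;\;{-I}]^\top,\qquad C_{s_i}=[S_i^\top\;\;R].
$$

The next statement contains [6, Theorem 1].

**Theorem 1.** *Let (1) satisfy Assumption 1 and have the DAR (2). Suppose that $P\succ0$, $H_i\succ0$, $R\succ0$, symmetric $Q_i$, and matrices $S_i$, $L$ satisfy, for $i=1,\dots,N$,*

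$$Y_i+\mathrm{He}\{LC_{d_i}\}\prec0,\qquad X_{d_i}+\mathrm{He}\{L_sC_{s_i}\}\prec0. \tag{3}$$

*Set $K_i=-R^{-1}S_i^\top$. Then, for every $\rho\in\Omega$ and every vector $\xi$ with $C_d(\rho)\xi=0$,*

$$2x^\top Pf+x^\top H(\rho)x\;\le\;s_\rho(y,u)\;\le\;2(u-Fy)^\top R\,\big(u-K(\rho)y\big). \tag{4}$$

*In particular, (1) is robust strictly QSR-dissipative, and $u=K(\rho)y$ stabilizes it exponentially, uniformly in $\rho(\cdot)$.*

*Proof.* Evaluate the two quadratic forms in (3) at $\xi$ and $(y,u)$, respectively, and average with the weights $\alpha_i$:

$$
\begin{aligned}
2x^\top Pf+x^\top H(\rho)x-s_\rho(y,u)+2\xi^\top LC_d(\rho)\xi&\le0,\\
s_\rho(y,u)+2(Fy-u)^\top\big(S(\rho)^\top y+Ru\big)&\le0.
\end{aligned}
$$

Since $C_d(\rho)\xi=0$ and $S(\rho)^\top=-RK(\rho)$, this is (4). Its left inequality is Definition 1. Its last term vanishes when $u=K(\rho)y$. In that case $\dot V\le-cV$, where $c=\min_i\lambda_{\min}(H_i)/\lambda_{\max}(P)>0$. ∎

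## IV. $\mathcal L_2$-gain Performance

Now add a locally square-integrable disturbance $w\in\mathbb R^q$ and a controlled output $z\in\mathbb R^l$:

$$
\begin{aligned}
\dot x&=A(\rho)x+B(\rho)u+B_w(\rho)w,\\
z&=A_z(\rho)x+B_z(\rho)u+D_z(\rho)w,\\
y&=C(\rho)x+D(\rho)w.
\end{aligned} \tag{5}
$$

This plant is given by a DAR, well-posed in the sense of Section II-B:

$$
\begin{aligned}
\dot x&=A_1x+A_2\pi+A_3u+A_4w,\\
z&=B_1x+B_2\pi+B_3u+B_4w,\\
y&=C_1x+C_2\pi+C_3w,\\
0&=\Upsilon_1(\rho)x+\Upsilon_2(\rho)\pi+\Upsilon_3(\rho)u+\Upsilon_4(\rho)w.
\end{aligned} \tag{6}
$$

For $\gamma>0$, the augmented matrices of [6] are

$$
\begin{gathered}
\bar A_1=\begin{bmatrix}A_1&A_4&0\\0&-\frac\gamma2I_q&0\\B_1&B_4&-\frac\gamma2I_l\end{bmatrix},\qquad
\bar A_2=\begin{bmatrix}A_2\\0\\B_2\end{bmatrix},\qquad
\bar A_3=\begin{bmatrix}A_3\\0\\B_3\end{bmatrix},\\
\bar P=\mathrm{diag}(P,I_q,I_l),\qquad
\bar C_1=[C_1\;\;C_3\;\;0],\qquad
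\bar\Upsilon_1=[\Upsilon_1\;\;\Upsilon_4\;\;0].
\end{gathered} \tag{7}
$$

The matrices $C_2$, $\Upsilon_2$ and $\Upsilon_3$ are unchanged. The next statement contains [6, Theorem 2], read as explained in Remark 1.

**Theorem 2.** *Let (5) satisfy Assumption 1 and have the DAR (6). Suppose that (3) holds for the matrices (7), with $\gamma>0$, $P\succ0$, $R\succ0$, and with $\bar H_i\succ0$ and $\bar L$ in place of $H_i$ and $L$. Set $K_i=-R^{-1}S_i^\top$. Then:*

1. *The augmented plant, and the plant (5) with $w=0$, are robust strictly QSR-dissipative.*
2. *For $w=0$, the feedback $u=K(\rho)y$ stabilizes (5) exponentially, uniformly in $\rho(\cdot)$.*
3. *Under this feedback, $\|z\|_2\le\gamma\|w\|_2+\sqrt{\gamma V(x(0))}$ for every $w$.*

*Proof.* Inequality (4) holds for all vectors satisfying the algebraic constraint, so we are free to choose the augmented state. Given values that satisfy (6), choose

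$$\bar x=(x,\;w,\;z/\gamma).$$

By (7), the vector $(\bar x,\pi,u)$ satisfies the augmented constraint and has the same output $y$. Moreover,

$$\bar f:=\bar A_1\bar x+\bar A_2\pi+\bar A_3u=\big(\dot x,\;-\tfrac\gamma2w,\;\tfrac12z\big),$$

so $2\bar x^\top\bar P\bar f=\dot V-\gamma|w|^2+\gamma^{-1}|z|^2$. With $h=\min_i\lambda_{\min}(\bar H_i)>0$, inequality (4) for the augmented matrices gives

$$\dot V+h|x|^2+\gamma^{-1}|z|^2-\gamma|w|^2\;\le\;s_\rho(y,u)\;\le\;2(u-Fy)^\top R\,\big(u-K(\rho)y\big). \tag{8}$$

The augmented plant is dissipative by Theorem 1, and the left inequality of (8) at $w=0$ completes claim 1.

For $u=K(\rho)y$, the last term of (8) vanishes. Taking $w=0$ gives $\dot V\le-h|x|^2$, which proves claim 2. For general $w$, integration gives

$$\|z\|_2^2\le\gamma^2\|w\|_2^2+\gamma V(x(0)),$$

which proves claim 3. ∎

**Remark 1.** Theorem 2 of [6] prints the gain as $+R^{-1}S_i^\top$, although its proof invokes Theorem 1, where the sign is negative. We use the negative sign, and we take the block sizes in (7) that make the products well defined. Also, [6] defines dissipativity only for plants without a disturbance. Claim 1 covers both ways of applying that definition here, and (8) gives the inequality for arbitrary $w$. Example 1 shows that the printed sign fails and that the term $\gamma|w|^2$ cannot be dropped from (8).

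### A. Optimization problem

The design procedure of [6] fixes $\beta$ and minimizes $\gamma$ subject to the hypotheses of Theorem 2. The first factor in the last term of (8) has a consequence for this problem.

**Corollary 1.** *Under the hypotheses of Theorem 1 or Theorem 2, the closed-loop conclusions of that theorem also hold for the constant feedback $u=\beta\mathbf 1y$, with the same $P$ and, in Theorem 2, the same $\gamma$.*

*Proof.* The feedback law was used only to make the last term of (4) or (8) vanish. That term also vanishes for $u=Fy$. ∎

Every bound certified by this optimization is therefore also valid for the unscheduled gain $\beta\mathbf 1$. The true $\mathcal L_2$ gains of the two closed loops may still differ.

## V. Numerical Examples

### A. Example 1

Consider the scalar plant $\dot x=u+w$, $y=z=x$, with the constraint $0=-\pi$. Choose

$$\beta=-1,\quad\gamma=10,\quad P=R=S_i=1,\quad Q_i=\tfrac12,\quad\bar H_i=\tfrac14I_3,\quad\bar L=(0,0,0,1,0).$$

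At $(x,w,v,\pi,u)$, the first augmented quadratic form in (3) equals

$$-\tfrac14x^2+2x(w+v)-\tfrac{39}4(w^2+v^2)-2\pi^2-u^2.$$

It is negative definite because $2x(w+v)\le\frac29x^2+9(w^2+v^2)$. The second form is $-\frac12y^2-(y+u)^2$, which is also negative definite. Thus the hypotheses of Theorem 2 hold.

The gain $-R^{-1}S_i^\top=-1$ gives $\dot x=-x+w$, whereas the opposite sign gives the unstable loop $\dot x=x+w$. In addition, for fixed $x\ne0$ and $u$, the derivative $\dot V=2x(u+w)$ is unbounded above in $w$. No supply rate depending only on $(y,u)$ can bound it for all disturbances.

### B. Example 2

For the rational plant in its first example, [6] reports a feasible design with $\beta=-1.3$, vertex gains $K_1=-1.2669$ and $K_2=-1.3145$, and $\gamma=1.3493$. We have not recomputed these values. Given the reported feasibility, Corollary 1 shows that $u=-1.3\,y$ guarantees the same bound without measuring $\rho$.

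## VI. Conclusion

Both theorems of [6] follow from the pointwise inequality (4). Applied to the plant state, it gives dissipativity and stabilization. Applied to the augmented state $(x,w,z/\gamma)$, it gives the $\mathcal L_2$-gain bound. Its factored last term also shows that, whenever the design conditions are feasible, the constant gain $\beta\mathbf 1$ has the same guarantees as the scheduled one.
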